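\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\dist}{dist}

\title{A Classification of Selection Problems\\ against Adaptive Opponents}
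\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player tests strategies against an adaptive opponent, chooses when to stop, and makes one decision that is judged in the next game. Lyu and Xu showed that if the opponent's repairs are permanent, error probability $\eps$ costs of order $1/\eps$ games. They asked what happens when repairs can be undone. We determine the minimax number of games, up to constant factors, for every finite problem with noisy observations in which the opponent's possible changes form a transitive relation. Apart from trivial and impossible problems, the order is $\log(1/\eps)$, $\eps^{-1}$, $\eps^{-2}$, or a member of one of two infinite families,
\[
\eps^{-2-1/(2^k-1)}\quad(k\ge1),\qquad
\eps^{-2}\bigl(\log_{(j)}(1/\eps)\bigr)^{1/(2^{k+1}-1)}\quad(j\ge1,\ k\ge0),
\]
where $\log_{(j)}$ is the $j$-fold iterated logarithm. Every one of these orders occurs, even when the player observes only wins and losses. The pair $(j,k)$ is a geometric index that can be computed by linear programming. The upper bounds come from a multiscale test with a private stopping time. The lower bounds use an opponent that makes at most one irreversible change.
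\end{abstract}

\section{Introduction}

Poker programs revise their play during a match \cite{BS}, and language models are updated in response to the attacks found by red teams \cite{Perez}. Tests against such a system describe how it behaved, while the tester needs to know how it will behave next. Lyu and Xu \cite{LX} turned this difficulty into a sequential selection problem. A player practices against an adaptive opponent, stops, and then selects a strategy or abstains. The selection is correct if its \emph{value}, the probability that it wins the next game, is at least a target $q$. They assume \emph{persistence}: a value that has dropped below $q$ cannot climb above $q$ while the strategy remains in use. Under this assumption they prove that the stopping time must be privately randomized, and that error probability $\eps$ requires of order $1/\eps$ games.

A small example shows how much depends on persistence. An attack evades a monitor with probability $0.7$, and the target is $0.6$. At any moment the defender may acquire a patch that lowers this probability to $0.5$. The tester must report the attack if the defender has no patch, and must not report it if its next success probability is below the target. We will show that the number of tests needed is as follows.
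\begin{center}
\begin{tabular}{ll}
\toprule
What the defender can do once it has the patch & Tests needed\\
\midrule
Nothing: the patch stays on & $\eps^{-1}$\\
Turn the patch on and off & $\eps^{-2}\log(1/\eps)$\\
Turn it on and off, or discard it for good & $\eps^{-3}$\\
Alternate between the patch and a success probability of $0.8$ & no number suffices\\
\bottomrule
\end{tabular}
\end{center}
Thus the cost is governed by which changes the opponent can reverse, and by what it can imitate using them. This leads to the following question:
\begin{equation}\tag{Q}\label{Q}
\parbox{0.8\linewidth}{\centering\itshape Given what the opponent can and cannot undo, is reliable selection possible, and how many games does it take?}
\end{equation}

To state the question precisely, let the opponent use a \emph{behavior} $\theta_t$ from a finite set in game $t$. A reflexive and transitive relation lists the changes it may make, and it chooses among them after seeing all earlier games. The player stops after $\tau$ games and returns a decision $\hat d$, such as a strategy or an abstention. We write $\ell(\theta,d)=1$ if $d$ is incorrect against $\theta$, and $\ell(\theta,d)=0$ otherwise.

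\begin{definition}[Minimax error and budget]\label{def:minimax}
For a budget $N$ and a tolerance $\eps$, let
\[
R_N=\inf_{\text{procedures with }\tau\le N}\ \sup_{\text{environments}}\ \PP\{\ell(\theta_{\tau+1},\hat d)=1\},
\qquad N^\star(\eps)=\min\{N:R_N\le\eps\}.
\]
\end{definition}

\paragraph{Comparison with partial monitoring.}
The analogue of \eqref{Q} for regret is answered by the classification of finite partial monitoring games, which fall into four classes \cite{Bartok,LS}. There the learner is scored in every round and is compared with a fixed action. Here the player is scored once, at a time of its choosing, and must be correct for the current behavior. The resulting list of classes is infinite.

\paragraph{Comparison with change detection.}
A change detector \cite{Page,Lorden} should stop soon after a change. Our player should stop when a recent change is unlikely. It may let a constant fraction of all games pass, so frequent false alarms do no harm. This freedom is what allows bounds without spare logarithmic factors.

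\subsection{Main results and ideas}

Call a maximal set of behaviors among which the opponent can move freely a \emph{regime}. By randomizing within a regime, the opponent can produce a polytope of observation laws. We attach to the problem an \emph{index} $(j,k)$ that describes how these polytopes meet (Definition~\ref{def:stair}). Theorem~\ref{thm:main} shows that a problem of index $(j,k)$ has
\begin{equation}\label{eq:rate}
R_N\asymp N^{-1/2}\bigl(\log_{(j)}N\bigr)^{1/(2^{k+2}-2)},\qquad\text{where }\log_{(0)}N=N.
\end{equation}
A problem with no index has $R_N\asymp N^{-1/2}$, $R_N\asymp N^{-1}$, exponentially small error, or zero error, and simple conditions on the polytopes tell which. For $j=0$, the rates in \eqref{eq:rate} are $1$, $N^{-1/3}$, $N^{-3/7}$, $N^{-7/15}$, and so on. Theorem~\ref{thm:all} shows that every case occurs.

Three consequences hold throughout the model. If arbitrarily small error is possible at all, then $O(\eps^{-3})$ games suffice. No problem has a budget strictly between $\log(1/\eps)$ and $\eps^{-1}$, or strictly between $\eps^{-1}$ and $\eps^{-2}$. Finally, a solvable problem needs private timing exactly when its budget is more than logarithmic.

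The form of \eqref{eq:rate} comes from two ways of hiding. Suppose that the data lie at distance $h$ from the polytope of a regime. If the opponent can enter that regime late, then it can be there unnoticed at the stopping time with probability about $1/(1+Nh^2)$. If it must have been there from the start, the probability is only about $e^{-Nh^2}$. To make every decision risky, the opponent superimposes behaviors that defeat the different decisions, at decreasing frequencies $u/\sqrt N$. Each new frequency moves the data away from the regimes used before it. For a target error $v/\sqrt N$, the next value of $u$ can therefore be about $\sqrt{u/v}$ in the first case and about $\sqrt{\log u}$ in the second. Start from $u=\sqrt N$, take $j$ steps of the second kind and then $k$ of the first, and require the last value to equal $v$. Solving for $v$ gives \eqref{eq:rate}.

The upper bound must show that no adaptive opponent does better. Our \emph{Ladder rule} (Algorithm~\ref{alg}) tests each regime on nested blocks of games. If several regimes fit a block, then the data are close to the intersection of their polytopes, and this limits how often certain behaviors were used. If a regime does not fit, the rule relies on this fact only when the regime has also failed often enough in earlier blocks. A true regime meets this requirement in few blocks, and waiting for it discards a small fraction of the games on every sample path. In each remaining game of a suitable segment of play, either some decision is safe or the test results prove that the index is smaller than $(j,k)$.

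Our constants depend on the problem. We do not track the dependence on the margin and the number of strategies, which \cite{LX} does for persistent opponents.

\subsection{Related work}

\begin{itemize}
\item \textbf{Selection at a private time.} The next-game criterion is from \cite{LX}, which is the closest earlier work. So are the ideas of spreading the stopping probability over the games in which the recent evidence is favorable, and of analyzing a continuation that never stops. Randomized timing also underlies the Big Match \cite{BF} and selective prediction \cite{Drucker,QV}.

\item \textbf{Constrained adversaries.} Chen and Rakhlin \cite{CR} and Appel and Kosoy \cite{AK} let an adversary move freely inside one unknown set of models, and bound risk or regret by decision-estimation coefficients. Their models are far more general in other respects. However, the set is fixed throughout, the target of the learner is determined by that set, and the bounds do not match up to constants. The order $\eps^{-2}$ for hidden reversible changes is an instance of the square-root law of covert communication \cite{BGT}.

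\item \textbf{Unusual exponents.} Lattimore \cite{Lat} found a finite game with Rustichini regret $n^{4/7}$ up to subpolynomial factors, which per round is our rate for index $(0,2)$. Repeated square roots also appear in error bounds obtained by facial reduction \cite{Sturm}, and the last block lengths of our rule obey the recursion of the minimax grid for batched bandits \cite{PRCS}.

\item \textbf{Tools.} The upper bound uses Hoffman's error bound \cite{Hoffman} and a form of Pliss's lemma \cite{Pliss}. The lower bound uses a data-dependent random change time, in the spirit of Ritov's game-theoretic analysis of CUSUM \cite{Ritov}. It takes the place of the Snell envelope argument in \cite{LX}.
\end{itemize}

\paragraph{Notation.} Norms and distances are Euclidean, and logarithms are natural. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are positive and depend only on the problem. Statements about orders hold for all large $N$ or all small $\eps$. Pairs of nonnegative integers are ordered lexicographically.

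\paragraph{Organization.} Section~\ref{sec:model} sets up the problem, Section~\ref{sec:class} states the classification, and Section~\ref{sec:proc} presents the procedure and the two bounds behind it. Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\section{Problem formulation}\label{sec:model}

\subsection{The experiment}

The player has $K$ strategies and a set $\cD$ of $D$ decisions. The opponent has a finite set $\Theta$ of behaviors. The observation space $\cO$ is a disjoint union of finite sets $\cO_1,\dots,\cO_K$. If the player uses strategy $A_t$ in game $t$, it observes $O_t\in\cO_{A_t}$ with law $P_{\theta_t}(\cdot\mid A_t)$. A \emph{procedure} chooses the strategies, the stopping time and the decision from the past observations and a private seed. The laws $P_\theta$ and the loss $\ell:\Theta\times\cD\to\{0,1\}$ are known, and the behaviors used are not observed.

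\begin{assumption}[Noisy observations]\label{ass:noise}
$P_\theta(o\mid A)>0$ for all $\theta$, $A$ and $o\in\cO_A$.
\end{assumption}

Only the lower bounds use this assumption. The \emph{profile} of $\theta$ is the vector $x_\theta\in\mathbb R^{\cO}$ with $x_\theta(o)=P_\theta(o\mid A)/K$ for $o\in\cO_A$. It is the law of the observation when the strategy is drawn uniformly.

\subsection{Classes of environments}

Fix a known reflexive and transitive relation $\succeq$ on $\Theta$. An \emph{environment} chooses $\theta_1$ arbitrarily and $\theta_{t+1}$ as a function of $O_1,\dots,O_t$, subject to $\theta_t\succeq\theta_{t+1}$. It does not see the seed and is not told that the player has stopped. A randomized environment is a mixture of such environments, so allowing it does not change $R_N$.

The \emph{regimes} are the classes of mutually reachable behaviors, and $M$ is their number. The relation $\succeq$ induces a partial order on them. For a regime $r$ and a decision $d$, let
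\[
Q_r=\operatorname{conv}\{x_\theta:\theta\in r\},\qquad
B_{r,d}=\Bigl\{\sum_{\theta\in r}\mu(\theta)x_\theta:\ \mu\text{ a distribution on }r,\ \sum_{\theta\in r}\mu(\theta)\ell(\theta,d)>0\Bigr\}.
\]
So $B_{r,d}$ consists of the profiles that $r$ can produce while making $d$ incorrect with positive probability. We say that $r$ \emph{threatens} $d$ if $B_{r,d}\ne\varnothing$. For a set $\cU$ of regimes, put $Q(\cU)=\bigcap_{r\in\cU}Q_r$, with $Q(\varnothing)=\mathbb R^{\cO}$.

The model includes opponents that never change, opponents whose values decrease along a finite grid, and opponents that switch at most a given number of times among finite repertoires. For the last case, take one copy of each repertoire for each number of switches used. The loss may ask for a strategy that meets a target, or for a best strategy.

\begin{example}[The patch game]\label{ex:patch}
Let $K=1$, let the observation be a win or a loss, and describe a behavior by its value. Fix $0<p_0<q<p<1$ and $p_0\le p_1<1$. The regimes are $\mathsf{unpatched}=\{p\}$ and $\mathsf{patched}=\{p_0,p_1\}$, with $\mathsf{unpatched}\succeq\mathsf{patched}$. In the variant with discarding there is a third regime $\mathsf{discarded}=\{p\}$, with $\mathsf{patched}\succeq\mathsf{discarded}$. Selecting is incorrect when the value is below $q$. Abstaining is incorrect outside $\mathsf{patched}$.
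\end{example}

\subsection{Validity and success}

In \cite{LX}, a procedure must rarely select incorrectly on one class of environments (validity) and must usually select correctly on another (success). Definition~\ref{def:minimax} covers both requirements. Take the disjoint union of the behaviors describing the two classes, and declare abstention incorrect on the second part only.

Intervals of values arise by randomization. For example, take regimes $\{q,1\}\succeq\{0,q\}$, with selection incorrect throughout the second, and a separate regime $\{q+\Delta,1\}$ in which abstention is incorrect. Every persistent one-strategy environment with win--loss observations can be simulated in the first two regimes, and every environment whose value stays at least $q+\Delta$ can be simulated in the third. The upper bound in Theorem~\ref{thm:main}(c) then gives the order $1/\eps$ found in \cite[Theorem~3.2]{LX}.

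\section{The classification}\label{sec:class}

\subsection{Staircases and the index}

\begin{definition}\label{def:stair}
A \emph{staircase} assigns to each decision $d$ two regimes $a_d\succeq r_d$, a point $x_d\in B_{r_d,d}$, and a pair $h_d=(j_d,k_d)$ of nonnegative integers, so that for all $d,e\in\cD$,
\begin{enumerate}[label=(S\arabic*)]
\item $h_d\le h_e$ implies $x_d\in Q_{r_e}$;
\item $j_d\le j_e$ implies $x_d\in Q_{a_e}$.
\end{enumerate}
Its \emph{height} is $\max_dh_d$. If a staircase exists, the \emph{index} of the problem is the least height of a staircase.
\end{definition}

Here $r_d$ is the regime in which the opponent defeats $d$, and $a_d$ is a regime in which it can wait before entering $r_d$. The higher $h_d$ is, the more rarely the opponent uses $x_d$.

Replace the numbers $j_d$ by their ranks $0,1,\dots$, and do the same for the numbers $k_d$ that share a value of $j_d$. This preserves (S1) and (S2) and does not increase the height. Hence the index $(j,k)$ satisfies
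\begin{equation}\label{eq:jk}
j+k\le D-1,
\end{equation}
and only finitely many choices of $(a_d,r_d,h_d)_{d}$ matter. For each choice, the existence of $x_d$ is decided by a linear program.

Problems without a staircase are separated by three weaker conditions.
\begin{enumerate}[label=(C\arabic*)]
\item There are regimes $r_d$ threatening $d$, for $d\in\cD$, with $\bigcap_dQ_{r_d}\neq\varnothing$.
\item There are regimes $a_d\succeq r_d$ with $r_d$ threatening $d$, for $d\in\cD$, and $\bigcap_dQ_{a_d}\neq\varnothing$.
\item Every decision is threatened by some regime.
\end{enumerate}
A staircase gives (C1), since a point $x_d$ with least $h_d$ lies in every $Q_{r_e}$. Clearly (C1) implies (C2), and (C2) implies (C3).

\subsection{The minimax rates}

\begin{theorem}[Classification]\label{thm:main}
Under Assumption~\ref{ass:noise}, exactly one of the following cases applies.
\begin{enumerate}[label=(\alph*)]
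\item There is a staircase, and the index is $(j,k)$. Then \eqref{eq:rate} holds. Hence $N^\star(\eps)=\infty$ for small $\eps$ if $j=k=0$, and otherwise
\[
N^\star(\eps)\asymp
\begin{cases}
\eps^{-2-1/(2^k-1)},&j=0,\\[2pt]
\eps^{-2}\bigl(\log_{(j)}(1/\eps)\bigr)^{1/(2^{k+1}-1)},&j\ge1.
\end{cases}
\]
\item There is no staircase, and (C1) holds. Then $R_N\asymp N^{-1/2}$ and $N^\star(\eps)\asymp\eps^{-2}$.
\item (C1) fails and (C2) holds. Then $R_N\asymp N^{-1}$ and $N^\star(\eps)\asymp\eps^{-1}$.
\item (C2) fails and (C3) holds. Then $e^{-CN}\le R_N\le e^{-cN}$ and $N^\star(\eps)\asymp\log(1/\eps)$.
\item (C3) fails. Then $R_N=0$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. The same rates hold for the expectation of any nonnegative loss, such as simple regret, because on a finite set a loss is comparable to the indicator that it is positive.

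\begin{theorem}[Every rate occurs]\label{thm:all}
Fix $q\in(0,1)$. For every $(j,k)$ there is a problem of index $(j,k)$ with $j+k+2$ strategies and noisy win--loss observations, in which the player must select a strategy whose value is at least $q$. Cases (b)--(e) occur with a single strategy and noisy win--loss observations.
\end{theorem}

\subsection{Single-strategy verification}

When the only decisions are to select and to abstain, the list is short. The next result addresses the question about recoveries raised in \cite[Section~7]{LX}.

\begin{corollary}\label{cor:two}
Under Assumption~\ref{ass:noise}, if $D=2$, then the order of $N^\star(\eps)$ is one of
\[
0,\quad\log(1/\eps),\quad\eps^{-1},\quad\eps^{-2},\quad\eps^{-2}\log(1/\eps),\quad\eps^{-3},\quad\infty.
\]
In the patch game it is $\eps^{-1}$ if $p_1<p$ and $\infty$ if $p_1>p$. If $p_1=p$, it is $\eps^{-2}\log(1/\eps)$ without discarding and $\eps^{-3}$ with discarding.
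\end{corollary}

In particular, any number of recoveries above the target leaves the order $1/\eps$ unchanged, provided that they stay below the value at which selection is required. Theorem~\ref{thm:all} and Corollary~\ref{cor:two} are proved in Appendix~\ref{app:ex}.

\section{An optimal procedure}\label{sec:proc}

\subsection{When timing must be private}

The argument of \cite[Proposition~3.1]{LX} extends to our model, and (C2) marks its exact scope.

\begin{proposition}\label{prop:private}
If (C2) holds, every procedure whose stopping time depends only on the observations has worst-case error at least $1/D$. If (C2) fails, some such procedure has error at most $e^{-cN}$.
\end{proposition}

The first claim is proved in Appendix~\ref{app:rest} and the second in Appendix~\ref{app:fast}.

\subsection{The Ladder rule}

The rule draws every strategy uniformly at random. Let $X_t\in\mathbb R^\cO$ be the unit vector that indicates $O_t$, and let $X(I)=\sum_{t\in I}X_t$ for an interval $I$ of games.

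The parameters are powers of two $b_1\le\dots\le b_s\le n$, positive numbers $\delta_1,\dots,\delta_s$, and an integer $G\ge0$. If $G\ge1$, there are also integers $0=i_0<i_1<\dots<i_G=s$. With $S=GM+1$, we require
\begin{equation}\label{eq:params}
n\ge2,\qquad Sn\le N,\qquad \sum_{i=1}^s\delta_i\le\frac1{8MS}.
\end{equation}
The games $1,\dots,Sn$ are divided into $S$ \emph{segments} of length $n$. For each \emph{level} $i$, they are also divided into consecutively numbered \emph{blocks} of length $b_i$. Put $m_i=n/b_i$ and $T_i=4\sqrt{b_i/\delta_i}$. We use three terms for a regime $r$ and a level $i$.
\begin{itemize}
\item A block is \emph{marked} for $r$ if it contains an interval $I$ with $\dist(X(I),|I|Q_r)>T_i$.
\item Before game $t$, the regime $r$ is \emph{flagged} if the block containing $t$ has such an interval ending before $t$.
\item A marked block with number $m$ is \emph{confirmed} for $r$ if, for every $m'\le m$, at least $\delta_i(m-m'+1)$ of the blocks $m',\dots,m$ are marked for $r$.
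\end{itemize}
As soon as $r$ is flagged, the player knows whether the current block is confirmed.

\begin{algorithm}[H]
\caption{The Ladder rule}\label{alg}
\begin{enumerate}
\item Draw a private $U$ uniformly from $\{1,\dots,n/2\}$. Let each of the lists $\cA_1,\dots,\cA_G$ contain all regimes.
\item Before each game $t=1,\dots,Sn$, do the following.
\begin{enumerate}[label=(\alph*)]
\item For $0\le i\le s$, let $\cU_i$ be the set of regimes flagged at none of the levels $1,\dots,i$.
\item For each regime $r$, let $l(r)$ be the largest $i$ such that $r\in\cU_i$, and $i\le i_{g-1}$ for every $g$ with $r\notin\cA_g$.
\item Call $d$ \emph{cleared} if every regime $r$ has $l(r)=0$ or $B_{r,d}\cap Q(\cU_{l(r)})=\varnothing$.
\item Call game $t$ \emph{open} if some decision is cleared and every current flag lies in a block confirmed for the flagged regime.
\item If $t$ is the $U$th open game, stop and return the first cleared decision. Otherwise play game $t$.
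\end{enumerate}
\item After each segment, remove from each $\cA_g$ every $\succeq$-maximal member for which, at some level $i\le i_g$, more than $\delta_im_i$ blocks of that segment are marked.
\item If the rule has not stopped after game $Sn$, return any decision.
\end{enumerate}
\end{algorithm}

The lists record which regimes the opponent may still occupy or enter, at $G$ different confidence levels. Only maximal members are ever removed, because any other member could be entered later.

\subsection{Upper bounds}

Put $b_0=\delta_0=\delta_{s+1}=1$ and $b_{s+1}=n$, so that $m_0=n$ and $m_{s+1}=1$. Define
\[
\rho_i=(b_i\delta_i)^{-1/2},\qquad \phi_g=\sum_{i=1}^{i_g}e^{-\delta_im_i/2}.
\]

\begin{proposition}\label{prop:upper}
Suppose that either $G=0$ and there is no staircase, or $G\ge1$ and there is no staircase of height at most $(G-1,\,s-i_{G-1}-1)$. Then in every environment the error probability of Algorithm~\ref{alg} is at most
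\begin{equation}\label{eq:upper}
C_G\Bigl(\sum_{i=0}^s\frac{\rho_i}{\delta_{i+1}m_{i+1}}+\sum_{g=1}^G\phi_g\,\rho_{i_{g-1}}\Bigr),
\end{equation}
where $C_G$ depends only on the problem and on $G$.
\end{proposition}

The number $\rho_i$ is the frequency of errors that can go unnoticed at level $i$. In the first sum it is multiplied by the fraction of games in which the true regime has a confirmed flag one level higher. In the second it is multiplied by the probability that the true regime has been removed from a list.

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{ass:noise} hold, and let $x$ be a convex combination of profiles. For each $d$, take regimes $a_d\succeq r_d$, a point $z_d\in Q_{a_d}$, and a distribution $\mu_d$ on $r_d$. Put $y_d=\sum_\theta\mu_d(\theta)x_\theta$ and $w_d=\sum_\theta\mu_d(\theta)\ell(\theta,d)$. Then
\begin{equation}\label{eq:lower}
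R_N\ge c\,\min_{d\in\cD}\frac{w_d\,\exp(-C_0N\|x-z_d\|^2)}{1+N\|x-y_d\|^2},
\end{equation}
where $c$ and $C_0$ depend only on the problem.
\end{proposition}

The opponent waits in $a_d$ and moves to $r_d$ at a time that depends on the data. This dependence prevents the player from gaining by stopping only after unusually favorable outcomes.

\section{Discussion}\label{sec:disc}

The classification is complete under three restrictions: finitely many behaviors, positive observation probabilities, and a transitive relation that does not depend on the strategy played. Without positivity the upper bounds remain valid, but an impossible observation can expose a regime at once, and faster rates become possible. For a relation that is not transitive, or that depends on the strategy played, the upper bounds apply to the transitive closure of all possible changes. We do not have matching lower bounds in these settings. In particular, the theorem does not classify constraints like that of \cite{LX} for several strategies, where a repair lasts only during a run of one strategy.

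A second question concerns the constants. Uniform play is optimal in order for a fixed problem, but it wastes games when there are many strategies. It would be useful to combine the Ladder rule with a screening stage.

\appendix

\section{Proofs of the upper bounds}\label{app:upper}

We work with the continuation of the rule that ignores $U$ and plays all $Sn$ games. It is independent of $U$ and agrees with the rule until the rule stops. For a regime $r$, let $I_r=\{t:\theta_t\in r\}$. By transitivity, $I_r$ is an interval. Note also that $\theta_t$ is determined by the history before game $t$.

\subsection{Concentration and geometry}

The vectors $\xi_t=X_t-x_{\theta_t}$ are martingale differences whose squared norms have conditional mean at most one. For an interval $J$, let $\omega(J)$ be the maximum of $\|\sum_{t\in I}\xi_t\|$ over intervals $I\subseteq J$. This is at most twice the largest norm of an initial partial sum. Suppose that $|J|\le b$ and that $J$ is determined by the history before its first game. Conditionally on that history, Doob's inequalities give
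\begin{equation}\label{eq:doob}
\PP\{\omega(J)>T\}\le4b/T^2,\qquad \EE\,\omega(J)\le4\sqrt b.
\end{equation}
If $I\subseteq I_r$, then $\sum_{t\in I}x_{\theta_t}\in|I|Q_r$. So a level-$i$ block $J$ that lies in $I_r$ and is marked for $r$ has $\omega(J)>T_i$, an event of conditional probability at most $\delta_i/4$. Let $Y$ count the blocks that lie in $I_r$ and are marked for $r$, among $m$ consecutive level-$i$ blocks following a stopping time. Conditioning successively gives
\begin{equation}\label{eq:mgf}
\EE e^Y\le\bigl(1+(e-1)\delta_i/4\bigr)^m\le e^{\delta_im/2}.
\end{equation}

\begin{lemma}\label{lem:geom}
There are constants $C$ and $c_0$ such that the following hold for every nonempty set $\cU$ of regimes.
\begin{enumerate}[label=(\alph*)]
\item If $B_{r,d}\cap Q(\cU)=\varnothing$ and $I\subseteq I_r$, then
\[
\sum_{t\in I}\ell(\theta_t,d)\le C\max_{a\in\cU}\dist\Bigl(\sum_{t\in I}x_{\theta_t},\,|I|Q_a\Bigr).
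\]
\item If some point is within distance $c_0$ of $Q_a$ for every $a\in\cU$, then $Q(\cU)\neq\varnothing$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many choices of $r,d,\cU$, so we may fix them. Hoffman's theorem \cite{Hoffman} states that for every matrix $H$ there is a $C_H$ such that the distance from any $u$ to the cone $\{u':Hu'\le0\}$ is at most $C_H\|[Hu]_+\|$. Apply it to the cone of nonnegative vectors $\bigl((u_\theta)_{\theta\in r},(u^a_\theta)_{a\in\cU,\theta\in a}\bigr)$ that satisfy
\[
\sum_{\theta\in r}u_\theta x_\theta=\sum_{\theta\in a}u^a_\theta x_\theta\qquad\text{for all }a\in\cU.
\]
The linear function $\sum_{\theta\in r}u_\theta\ell(\theta,d)$ vanishes on this cone. Indeed, the coordinates of a profile sum to one, so $u$ and each $u^a$ have the same total. If the function were positive, dividing by this total would give a point of $B_{r,d}\cap Q(\cU)$.

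Now let $u_\theta$ count the uses of $\theta$ in $I$, and let $u^a\ge0$ represent the point of $|I|Q_a$ nearest to $\sum_{t\in I}x_{\theta_t}$. The constraints are violated by at most the maximum in (a). Hoffman's bound and the Lipschitz continuity of the linear function give (a).

For (b), suppose that $Q(\cU)=\varnothing$. The function $\max_{a\in\cU}\dist(\cdot,Q_a)$ is then continuous, positive and coercive, so it has a positive minimum. Take $c_0$ smaller than this minimum.
\end{proof}

\subsection{Confirmed blocks and the lists}

\begin{lemma}\label{lem:blocks}
Fix a regime $r$ and a level $i$, and let $\sigma=\min I_r$.
\begin{enumerate}[label=(\alph*)]
\item On every sample path, at most $\delta_iSn$ games lie in blocks that are marked but not confirmed for $r$.
\item There is a random set of \emph{eligible} blocks, of expected size at most $C/\delta_i$, that contains every block that meets $I_r$ and is confirmed for $r$. Whether a block $J$ is eligible is determined by the history before the first game of $J\cap[\sigma,\infty)$.
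\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the last marked block that is not confirmed. It ends a run of consecutive blocks of which a fraction less than $\delta_i$ is marked. Repeat the argument with the blocks before this run. The runs obtained are disjoint and cover all marked blocks that are not confirmed. These blocks therefore form a fraction at most $\delta_i$ of all blocks.

(b) If $I_r$ is empty, no block is eligible. Otherwise renumber the blocks so that block $0$ contains $\sigma$. Call block $m\ge0$ eligible if at least $\delta_im-1$ of the blocks $1,\dots,m-1$ lie in $I_r$ and are marked. This is determined at the required time. If block $m$ meets $I_r$, then blocks $1,\dots,m-1$ lie in $I_r$. If it is also confirmed, then at least $\delta_im$ of the blocks $1,\dots,m$ are marked, so it is eligible. By \eqref{eq:mgf} and Markov's inequality, block $m$ is eligible with probability at most $e^{1-\delta_im/2}$. Summing over $m$ gives the claim.
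\end{proof}

Call a removal from a list \emph{false} if the opponent spent the whole segment just completed in the removed regime.

\begin{lemma}\label{lem:lists}
Consider a list that initially contains all regimes and from which only maximal members are removed, at the ends of segments. Until a false removal occurs, the list contains the opponent's current regime and every regime below it. A false removal from $\cA_g$ has probability at most $MS\phi_g$.
\end{lemma}

\begin{proof}
Removing maximal members keeps the list closed downward under $\succeq$. Suppose that the regime of the first game of a segment is on the list, and let $a$ be the regime of its last game. If $a$ is removed, then $a$ is maximal in the list. The segment therefore began in $a$, and the removal is false. If $a$ is not removed, then every regime below $a$ remains on the list. The first claim follows by induction.

By \eqref{eq:mgf}, the probability that a given segment lies in $I_a$ and has more than $\delta_im_i$ level-$i$ blocks marked for $a$ is at most $e^{-\delta_im_i/2}$. Sum over segments, regimes and levels $i\le i_g$.
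\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

Constants in this proof may depend on $G$.

\emph{Step 1: At least $n/2$ games are open on every path.} Each list shrinks at most $M$ times. Since $S=GM+1$, some segment ends with no removal. Call a game of this segment \emph{regular} if every current flag is confirmed and, for each $g$, no maximal member of $\cA_g$ is flagged at a level $i\le i_g$. By Lemma~\ref{lem:blocks}(a), the first condition fails in at most $MSn\sum_i\delta_i$ games. Since nothing is removed, the second fails in at most $Mn\sum_i\delta_i$ games. By \eqref{eq:params}, at least $3n/4$ games are regular.

Suppose that a regular game is not open. Then no decision is cleared. So for each $d$ there are a regime $r_d$ with $l_d:=l(r_d)\ge1$ and a point
\[
x_d\in B_{r_d,d}\cap Q(\cU_{l_d}).
\]
If $l_d\le l_e$, then $r_e\in\cU_{l_e}\subseteq\cU_{l_d}$. Therefore
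\begin{equation}\label{eq:nest}
l_d\le l_e\quad\Longrightarrow\quad x_d\in Q_{r_e}.
\end{equation}
If $G=0$, put $a_d=r_d$ and $h_d=(l_d,0)$. By \eqref{eq:nest} this is a staircase, contrary to the hypothesis.

If $G\ge1$, define $g_d$ by $i_{g_d-1}<l_d\le i_{g_d}$, and put $h_d=(g_d-1,\ l_d-i_{g_d-1}-1)$. The pairs $h_d$ are ordered in the same way as the numbers $l_d$, so \eqref{eq:nest} gives (S1). The definition of $l(r_d)$ forces $r_d\in\cA_{g_d}$. Let $a_d\succeq r_d$ be a maximal member of $\cA_{g_d}$. If $g_d\le g_e$, then $l_d\le i_{g_e}$, and regularity gives $a_e\in\cU_{l_d}$. Hence $x_d\in Q_{a_e}$, which is (S2). This staircase has height at most $(G-1,s-i_{G-1}-1)$, again contrary to the hypothesis. So every regular game is open.

\emph{Step 2: Reduction to a count of errors.} Let $d_t$ be the first cleared decision at an open game $t$. By Step~1 the rule always stops at an open game. Since $U$ is uniform and independent of the continuation, the error probability is at most
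\begin{equation}\label{eq:count}
\frac2n\sum_{r,d}\EE\sum_{t\in I_r}\ind\{t\text{ is open},\ d_t=d\}\,\ell(\theta_t,d).
\end{equation}
Fix $r$ and $d$, and let $\sigma=\min I_r$. Call a game $t\in I_r$ \emph{$i$-controlled} if $i=0$, or if $r\in\cU_i$ and $B_{r,d}\cap Q(\cU_i)=\varnothing$ before game $t$. Each game counted in \eqref{eq:count} is $i$-controlled for its own value $i=l(r)$. Write $E_i(J)$ for the sum of $\ell(\theta_t,d)$ over the $i$-controlled games in $J$.

\emph{Step 3: Errors in controlled games.} Let $i\ge1$, let $J$ be a level-$i$ block containing an $i$-controlled game, and let $t$ be the last such game. Let $I$ consist of the games of $J\cap I_r$ before $t$. No $a\in\cU_i$ is flagged at level $i$ before game $t$, so $\dist(X(I),|I|Q_a)\le T_i$ for all these $a$. Lemma~\ref{lem:geom}(a) now gives
\[
E_i(J)\le1+C\bigl(T_i+\omega(J\cap[\sigma,\infty))\bigr).
\]
By \eqref{eq:doob}, the conditional mean of the right side is at most $CT_i\le Cb_i\rho_i$. Summing over blocks, we find that for every interval $J$ that is a union of level-$i$ blocks,
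\begin{equation}\label{eq:controlled}
\EE\bigl[E_i(J)\bigm|\text{history before the first game of }J\cap[\sigma,\infty)\bigr]\le C|J|\rho_i.
\end{equation}
For $i=0$ this holds for every interval, since $\rho_0=1$.

\emph{Step 4: Summation.} If $l(r)=i$ at an open game, then one of three things is true.

(i) $i=s$. By \eqref{eq:controlled}, these games contribute at most $Cn\rho_s$ to the expectation in \eqref{eq:count}.

(ii) $i<s$ and $r$ is flagged at level $i+1$. The game is open, so its level-$(i+1)$ block is confirmed, and hence eligible. Eligibility is determined by the history on which \eqref{eq:controlled} conditions. By Lemma~\ref{lem:blocks}(b), these games contribute at most $Cb_{i+1}\rho_i/\delta_{i+1}$.

(iii) $i=i_{g-1}$ and $r\notin\cA_g$ for some $g$. By Lemma~\ref{lem:lists}, a false removal from $\cA_g$ occurred before the current segment. This event is determined at the start of the segment and has probability at most $MS\phi_g$. Applying \eqref{eq:controlled} to each segment, we see that these games contribute at most $Cn\phi_g\rho_{i_{g-1}}$.

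Summing over $i,g,r,d$ and multiplying by $2/n$ gives \eqref{eq:upper}. \qed

\subsection{Cases (a) and (b) of Theorem~\ref{thm:main}}

Let $n$ be the largest power of two with $Sn\le N$, so that $n\asymp N$. Up to a constant, the bound \eqref{eq:upper} equals $n^{-1/2}(\sum_{i=0}^s\alpha_i+\sum_{g=1}^G\beta_g)$, where
\[
\alpha_i=\frac{\sqrt{m_i/\delta_i}}{\delta_{i+1}m_{i+1}},\qquad
\beta_g=\phi_g\sqrt{m_{i_{g-1}}/\delta_{i_{g-1}}}.
\]
Below we use $\sum_{u\ge0}2^{-u/4}<7$.

\emph{Case (b).} Take $G=0$, $s=\log_2n$, $b_i=2^i$ and $\delta_i=m_i^{-1/4}/(56M)$. Then \eqref{eq:params} holds and $\alpha_i\lesssim m_i^{-1/8}$ for all $i$. The numbers $m_0,\dots,m_s$ are distinct powers of two, so $\sum_i\alpha_i\lesssim1$. Hence $R_N\lesssim N^{-1/2}$.

\emph{Case (a).} There is nothing to prove for index $(0,0)$. For any other index $(j,k)$, write
\begin{equation}\label{eq:v}
\lambda_g=\log_{(g)}N,\qquad v=\lambda_j^{1/(2^{k+2}-2)}.
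\end{equation}
Take $G=j+1$ if $k\ge1$, and $G=j$ if $k=0$. Put $c_1=1/(8MS(k+7))$. We choose the levels in two groups.

The first group consists of levels $1,\dots,i_j$, and is empty if $j=0$. For $j\ge1$, let $m^*$ be the smallest power of two that is at least $4\lambda_j/c_1$, and set
\[
i_j=\log_2(n/m^*),\qquad b_i=2^i,\qquad\delta_i=c_1(m^*/m_i)^{1/4}\qquad(1\le i\le i_j).
\]
For $1\le g<j$, let $i_g$ be the largest $i$ with $m_i\ge\lambda_g^2$. For large $N$ we have $0<i_1<\dots<i_j$ and
\begin{equation}\label{eq:conf}
\delta_{i_g}m_{i_g}\ge4\lambda_g\qquad(1\le g\le j).
\end{equation}
For $g=j$ this follows from the choice of $m^*$. For $g<j$ it follows from $\delta_im_i\ge c_1m_i^{3/4}$.

The second group consists of the levels $i_j+u$ for $1\le u\le k$, so that $s=i_j+k$. For these levels take $\delta_{i_j+u}=c_1$, and let $m_{i_j+u}$ be the largest power of two not exceeding $v^{2^{k+2-u}-2}$. If $k\ge1$, put $i_{j+1}=s$.

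For large $N$ the block lengths increase and \eqref{eq:params} holds. The pair $(G-1,s-i_{G-1}-1)$ equals $(j,k-1)$ if $k\ge1$, and has first coordinate $j-1$ if $k=0$. In both cases it is smaller than the index, so Proposition~\ref{prop:upper} applies.

For $i<i_j$ we have $m_{i+1}=m_i/2$ and $\delta_i,\delta_{i+1}\ge c_1m_i^{-1/4}$. Thus $\alpha_i\lesssim m_i^{-1/8}$, and these terms have a bounded sum. For $0\le u\le k+1$, including both endpoints, we have
\[
m_{i_j+u}\asymp v^{2^{k+2-u}-2},\qquad\delta_{i_j+u}\asymp1.
\]
Hence $\alpha_{i_j+u}\asymp v^{2^{k+1-u}-1}/v^{2^{k+1-u}-2}=v$ for $0\le u\le k$.

It remains to bound $\beta_g$. In the first group, $\delta_im_i$ is multiplied by $2^{3/4}$ when $i$ decreases by one. So \eqref{eq:conf} gives $\phi_g\lesssim e^{-2\lambda_g}=\lambda_{g-1}^{-2}$ for $1\le g\le j$. For these $g$ we also have $\sqrt{m_{i_{g-1}}/\delta_{i_{g-1}}}\lesssim m_{i_{g-1}}\lesssim\lambda_{g-1}^2$, and therefore $\beta_g\lesssim1$. If $k\ge1$, then $m_s\asymp v^2$ gives
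\[
\beta_{j+1}\lesssim\bigl(e^{-2\lambda_j}+e^{-cv^2}\bigr)\sqrt{\lambda_j}\lesssim1.
\]
Altogether $R_N\lesssim v/\sqrt N$, which is the upper bound in \eqref{eq:rate}.

\subsection{Cases (c)--(e) of Theorem~\ref{thm:main}}\label{app:fast}

\emph{Case (c).} Use one segment of length $n\asymp N$, no lists, and one level with $\delta_1=1/(8M)$. Take for $b_1$ a power of two, independent of $N$, with $b_1\ge4$ and $T_1\le c_0b_1/4$. Change step~2(c) of the rule: a decision is now cleared if every regime that threatens it is flagged.

Suppose that at least $b_1/4$ games of the current block have been played. The mean of $X_t$ over these games is within $c_0$ of $Q_r$ for every unflagged $r$. By Lemma~\ref{lem:geom}(b), these polytopes have a common point. Since (C1) fails, some decision is threatened by no unflagged regime, and it is cleared. With Lemma~\ref{lem:blocks}(a), this shows that at most $n/4+n/8$ games are not open, so \eqref{eq:count} applies.

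If $d_t$ is incorrect at an open game $t\in I_r$, then $r$ threatens $d_t$. So $r$ is flagged and the block is confirmed. By Lemma~\ref{lem:blocks}(b), the expected number of such games is at most $Cb_1/\delta_1$. Hence $R_N\lesssim1/N$.

\emph{Case (d).} Play uniformly in $M+1$ segments of length $\lfloor N/(M+1)\rfloor$, and keep one list, initially full. After each segment, remove every maximal member $a$ such that the mean of $X_t$ over the segment is farther than $c_0$ from $Q_a$. Stop after the first segment with no removal. There is such a segment, because the list shrinks at most $M$ times.

At that time the polytopes of the maximal members have a common point, by Lemma~\ref{lem:geom}(b). Since (C2) fails, some decision is threatened by no member of the list. Return it. By Lemma~\ref{lem:lists}, it is correct unless a false removal has occurred. A false removal requires the mean of $\xi_t$ over a segment to have norm greater than $c_0$. By Azuma's inequality in each coordinate, this has probability at most $e^{-cN}$ for large $N$. The stopping time depends only on the observations, so this also proves the second claim of Proposition~\ref{prop:private}.

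\emph{Case (e).} Return at once a decision that no regime threatens.

\section{Proofs of the lower bounds}\label{app:lower}

For a convex combination $x$ of profiles, let $\PP_x$ be the law under which strategy $A$ always produces $o\in\cO_A$ with probability $Kx(o)$. If $x\in Q_r$, the opponent realizes this law by drawing its behaviors independently from a suitable distribution on $r$. In general $\PP_x$ is only a reference law. After the player stops, we extend play to $N$ games using strategy $1$.

\subsection{Proof of Proposition~\ref{prop:lower}}

Fix a procedure, and choose $d$ with $\PP_x\{\hat d=d\}\ge1/D$. Write $y=y_d$ and $z=z_d$.

\emph{Step 1: Likelihood ratios.} For $f\in\{y,z\}$, put
\[
L^f_t=\prod_{u=1}^t\frac{f(O_u)}{x(O_u)},\qquad W^f_t=\min_{0\le u\le t}L^f_u.
\]
Relative entropy is at most the chi-square divergence. By Assumption~\ref{ass:noise}, the conditional mean of $\log(x(O_u)/f(O_u))$ under $\PP_x$ is therefore at most $C\|x-f\|^2$, whichever strategy is used. Also $\log L\le L$, and $L^f$ is a $\PP_x$-martingale with mean one. For every stopping time $\sigma\le N$, it follows that
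\[
\EE_x[-\log L^f_\sigma]_+=\EE_x[-\log L^f_\sigma]+\EE_x[\log L^f_\sigma]_+\le CN\|x-f\|^2+1=:\kappa_f.
\]
Take for $\sigma$ the first time that $L^f$ falls below $e^{-4D\kappa_f}$, capped at $N$. Markov's inequality gives $\PP_x\{W^f_N<e^{-4D\kappa_f}\}\le1/(4D)$. Hence the event
\[
F=\{\hat d=d,\ W^y_N\ge e^{-4D\kappa_y},\ W^z_N\ge e^{-4D\kappa_z}\}
\]
has $\PP_x(F)\ge1/(2D)$.

\emph{Step 2: The environment.} Let $\eta=1/(1+4D\kappa_y)$, and define
\[
\pi_0=\eta,\qquad\pi_t=\eta\Bigl(1-\frac{W^y_t}{W^y_{t-1}}\Bigr)\ind\{W^y_t\ge e^{-4D\kappa_y}\}\qquad(1\le t\le N).
\]
Since $1-u\le\log(1/u)$, telescoping gives $\sum_t\pi_t\le1$. The opponent draws a uniform $V\in(0,1)$ and sets $T=\min\{t:\pi_0+\dots+\pi_t\ge V\}$, with $T=\infty$ if there is no such $t$. In games $t\le T$ it draws behaviors independently from a distribution on $a_d$ with mean profile $z$. In later games it draws them independently from $\mu_d$. This is a randomized environment, because $\pi_t$ depends only on $O_1,\dots,O_t$ and $a_d\succeq r_d$. Denote its law by $\PP$.

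\emph{Step 3: The error.} Changing measure for fixed $V$ and then averaging over $V$ gives
\[
\PP\{T\le\tau,\ \hat d=d\}=\EE_x\Bigl[\ind\{\hat d=d\}\sum_{t=0}^\tau\pi_t\,L^z_t\,\frac{L^y_\tau}{L^y_t}\Bigr].
\]
If $t\ge1$ and $\pi_t>0$, then $L^y_t=W^y_t$. On $F$ we therefore have $\pi_t/L^y_t=\eta(1/W^y_t-1/W^y_{t-1})$ for all $t\ge1$, and so
\[
\sum_{t=0}^\tau\pi_t\frac{L^y_\tau}{L^y_t}=\eta\,\frac{L^y_\tau}{W^y_\tau}\ge\eta.
\]
Since $L^z_t\ge e^{-4D\kappa_z}$ on $F$, we obtain $\PP\{T\le\tau,\hat d=d\}\ge\eta e^{-4D\kappa_z}/(2D)$. On this event $\theta_{\tau+1}$ is a fresh draw from $\mu_d$, which makes $d$ incorrect with probability $w_d$. The error is thus at least $w_d\eta e^{-4D\kappa_z}/(2D)$, which gives \eqref{eq:lower}. \qed

\subsection{Case (a) of Theorem~\ref{thm:main}}

Fix a staircase of height $(j,k)$, let $\bar k=\max_dk_d$, and use the notation \eqref{eq:v}. Define
\[
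u(g,i)=\begin{cases}\lambda_g^{3^{-i}/2},&0\le g<j,\ 0\le i\le\bar k+1,\\[2pt]
v^{2^{k+1-i}-1},&g=j,\ 0\le i\le k+1.\end{cases}
\]
Then $u(g,0)=\sqrt{\lambda_g}$ for all $g\le j$. For large $N$, the function $u$ is lexicographically decreasing and takes values in $[1,\sqrt N]$. Let $\gamma\le1/D$ be a positive constant to be chosen, and put $\zeta_e=\gamma\,u(h_e)/\sqrt N$. Let $x^\circ$ be a point $x_e$ with least $h_e$, and define the convex combinations
\[
x=x^\circ+\sum_e\zeta_e(x_e-x^\circ),\quad
y_d=x^\circ+\!\!\sum_{e:\,h_e\le h_d}\!\!\zeta_e(x_e-x^\circ),\quad
z_d=x^\circ+\!\!\sum_{e:\,j_e\le j_d}\!\!\zeta_e(x_e-x^\circ).
\]
By (S2), $z_d\in Q_{a_d}$. By (S1), every point appearing in $y_d$ lies in $Q_{r_d}$. Represent each of these points by a fixed distribution on $r_d$, using for $x_d$ one that makes $d$ incorrect with positive probability. Their combination is a distribution $\mu_d$ with mean profile $y_d$ and $w_d\ge c\zeta_d$. Since $u$ is decreasing,
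\[
N\|x-y_d\|^2\le4D^2\gamma^2u(j_d,k_d+1)^2,\qquad
N\|x-z_d\|^2\le\begin{cases}4D^2\gamma^2\log\lambda_{j_d},&j_d<j,\\0,&j_d=j.\end{cases}
\]
Fix $\gamma$ so small that $4C_0D^2\gamma^2<3^{-\bar k}/6$. If $j_d=j$, the term for $d$ in \eqref{eq:lower} is at least a constant times
\[
\frac{u(j,k_d)}{\sqrt N\,u(j,k_d+1)^2}=\frac v{\sqrt N}.
\]
If $j_d<j$, it is at least a constant times
\[
N^{-1/2}\lambda_{j_d}^{\,3^{-k_d}/6-4C_0D^2\gamma^2}.
\]
The exponent is positive and $v\le\lambda_j\le\log\lambda_{j_d}$, so this also exceeds $v/\sqrt N$ for large $N$. Proposition~\ref{prop:lower} gives $R_N\gtrsim v/\sqrt N$.

\subsection{The remaining lower bounds}\label{app:rest}

In each case below, $r_d$ threatens $d$, and $\theta^d\in r_d$ is a behavior with $\ell(\theta^d,d)=1$.

Under (C1), take $x\in\bigcap_dQ_{r_d}$, $a_d=r_d$ and $z_d=x$. Let $\mu_d$ put weight $N^{-1/2}$ on $\theta^d$ and the rest on a representation of $x$. Then $w_d\ge N^{-1/2}$ and $N\|x-y_d\|^2\le2$, so \eqref{eq:lower} gives $R_N\gtrsim N^{-1/2}$.

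Under (C2), take $z_d=x\in\bigcap_dQ_{a_d}$, and let $\mu_d$ be the point mass at $\theta^d$. Then \eqref{eq:lower} gives $R_N\gtrsim1/N$.

Under (C3), take any profile $x$, the same point masses, $a_d=r_d$ and $z_d=y_d$. Then \eqref{eq:lower} gives $R_N\ge e^{-CN}$.

The statements about $N^\star$ follow by inverting the bounds on the nonincreasing sequence $R_N$. This completes the proof of Theorem~\ref{thm:main}.

For the first claim of Proposition~\ref{prop:private}, take $x\in\bigcap_dQ_{a_d}$ and a decision $d$ with $\PP_x\{\hat d=d\}\ge1/D$. The opponent realizes $\PP_x$ in $a_d$. It can compute $\tau$ from the observations, so it can use $\theta^d$ from game $\tau+1$ on. The error is then at least $1/D$.

\section{The examples}\label{app:ex}

With win--loss observations, the profile is an injective affine function of the vector of values. We may therefore work with value vectors.

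\subsection{Proof of Corollary~\ref{cor:two}}

By \eqref{eq:jk}, the only possible indices are $(0,0)$, $(0,1)$ and $(1,0)$. Theorem~\ref{thm:main} gives the list.

In the patch game, only $\mathsf{patched}$ threatens selection, and its polytope is $[p_0,p_1]$. The regimes that threaten abstention have polytope $\{p\}$. If $p_1<p$, then (C1) fails, and (C2) holds with both $a_d$ equal to $\mathsf{unpatched}$. If $p_1>p$, then $p$ is a mixture of $p_0$ and $p_1$ with positive weight on $p_0$. Taking $x_d=p$, $a_d=r_d$ and $h_d=(0,0)$ for both decisions gives index $(0,0)$.

Let $p_1=p$. Every staircase has $x_{\rm abs}=p$ and $x_{\rm sel}<p$, so (S1) forces $h_{\rm abs}<h_{\rm sel}$. Without discarding, $a_{\rm abs}=\mathsf{unpatched}$, so (S2) forces $j_{\rm abs}<j_{\rm sel}$. The choice $a_d=r_d$, $h_{\rm abs}=(0,0)$, $h_{\rm sel}=(1,0)$ is a staircase, so the index is $(1,0)$. With discarding, take $r_{\rm abs}=\mathsf{discarded}$, both $a_d$ equal to $\mathsf{patched}$, $h_{\rm abs}=(0,0)$ and $h_{\rm sel}=(0,1)$. The index is then $(0,1)$. \qed

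\subsection{Proof of Theorem~\ref{thm:all}}

Put $m=j+k$, and label the strategies $0,\dots,m+1$. They are also the decisions. Choose $\eta>0$ with $q-2\eta>0$ and $q+3\eta<1$. Let $f$ be the value vector with entries $q+\eta$ in coordinates $0,\dots,m$ and $q-2\eta$ in coordinate $m+1$. Writing $\ind_d$ for a coordinate vector, put $f_d=f+\eta\ind_{d+1}$ for $0\le d\le m$. Regime $r^d$ consists of its own copies of the behaviors
\[
f_0,\ \dots,\ f_{d-1},\qquad f_d-2\eta\ind_d,\qquad f_d+2\eta\ind_d.
\]
The only changes between different regimes are those along the chain $r^m\succeq r^{m-1}\succeq\dots\succeq r^j$.

Strategy $m+1$ is always incorrect. A strategy $d\le m$ is incorrect only against $f_d-2\eta\ind_d$, so every staircase has $r_d=r^d$. Each point of $B_{r^d,d}$ exceeds $f$ in coordinate $d+1$, whereas all points of $Q_{r^e}$ with $e<d$ agree with $f$ in that coordinate. Hence
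\[
x_d\notin Q_{r^e}\qquad(0\le e<d\le m).
\]
By (S1), $h_0<h_1<\dots<h_m$. For $e<j$ the regime $r^e$ cannot be entered from another, so $a_e=r^e$. By (S2), the first coordinate of $h_{e+1}$ then exceeds that of $h_e$. It follows that $h_j\ge(j,0)$ and $h_m\ge(j,k)$.

Conversely, $Q_{r^d}$ contains $f_0,\dots,f_d$, and $f_d\in B_{r^d,d}$. Take $r_d=r^d$ and $x_d=f_d$ for $d\le m$, with
\[
(a_d,h_d)=\begin{cases}\bigl(r^d,(d,0)\bigr),&d<j,\\ \bigl(r^m,(j,d-j)\bigr),&j\le d\le m.\end{cases}
\]
Give decision $m+1$ the same data as decision $0$. Then (S1) and (S2) hold and the height is $(j,k)$. So the index is $(j,k)$.

For the other cases, modify the patch game without discarding. For (b), take $p_1=p$, add a value $p'\in(p,1)$ to $\mathsf{unpatched}$, and make abstention incorrect only at $p'$. The two polytopes share the point $p$, so (C1) holds. But $x_{\rm sel}<p<x_{\rm abs}$, so neither point lies in the other regime's polytope, and (S1) cannot hold. For (c), take $p_1<p$. For (d), take $p_1<p$ and forbid the change between the two regimes. For (e), keep only $\mathsf{patched}$. \qed

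\end{document}
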